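# Counting sparse place-field arrangements with grid-like inputs

Claude

*Autonomous unpublished manuscript*

**Abstract** In how many ways can a grid-driven place cell lay down a prescribed number $K$ of fields? For a perceptron reading out $M$ grid modules, the answer was known for $K\le4$. We take $M$ fixed and the periods large and of a common order $\lambda$, with $N$ grid cells in all. For every $K$ between $N$ and half the coding range, we show that there are $(K/N)^Ne^{O(N)}$ realizable arrangements. We then determine the count up to $e^{o(N)}$ in three regimes. For $K\ll\lambda^2$ it is $\binom{K+N}{N}$. For $M\ge3$ and $\lambda^2\ll K\ll\lambda^3$ it exceeds this by a factor $2^N$, provided no module holds more than half of the cells. For two modules, we obtain it at every fixed field density below one half. Finally, for $K$ between $N$ and half the range, all but an exponentially small fraction of the arrangements have margin $O(N/K)$ when weights lie in $[0,1]$.

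## Introduction

In large environments a place cell has many fields, which together cover a small part of the space (Rich et al., 2014). Grid cells supply it with a modular periodic code whose range far exceeds any one period (Hafting et al., 2005; Fiete et al., 2008). Yim et al. (2021) modeled the place cell as a perceptron on this code and asked for its repertoire, the set of field arrangements it can realize.

They solved two extreme cases. For two modules they counted all arrangements regardless of the number of fields, and for any number of modules they counted arrangements of at most four fields. Neither case describes a cell with many sparse fields. They singled out as an open question the regime in which the number of fields is a small constant fraction of the range.

Classical counting results do not reach this regime. Cover's theorem (Cover, 1965) assumes general position and ignores the sizes of the two classes. The theory of sparse outputs of Itskov and Abbott (2008) concerns random inputs. Work on structured inputs has mainly counted all dichotomies together, on the hypercube (Zuev, 1989; Anthony, 2026), on low-dimensional data (Häberle and Bölcskei, 2026), and for two modules (de Andrade et al., 2015; Khera et al., 2021).

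Here we count by the number of fields. For a fixed number of large modules of comparable size, we find the repertoire at every sparsity up to a factor exponential in the number of cells. In the regime left open by Yim et al., we identify that factor for two modules and, as the density tends to zero, for three. These are the module numbers that they argue are anatomically relevant. We also describe typical arrangements and count the robust ones. Proofs are in Appendices 1–5.

## Modeling framework

### Place cells as perceptrons

Module $m$ contains $\lambda_m$ cells, for $1\le m\le M$. A *position* $x=(x_1,\dots,x_M)$ selects one active cell per module. There are $N=\sum_m\lambda_m$ cells and $L=\prod_m\lambda_m$ positions. For pairwise coprime periods, these are the positions in the full range of the grid code. For two-dimensional space, one replaces each period by its square.

Given weights $w\in\mathbb R^N$, the *drive* at $x$ is $\sum_m w_{x_m}$. An arrangement $S$ is *realizable* if it is the set of positions whose drive exceeds some threshold $\theta$. We may always assume that no drive equals $\theta$. The elements of $S$ are its *fields*, and $\mathcal N_K$ is the number of realizable arrangements with exactly $K$ fields. Complementation gives $\mathcal N_K=\mathcal N_{L-K}$.

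The *load* of a cell is the number of fields at which it is active.

Throughout, $M\ge2$ and $A\ge1$ are fixed, $\lambda=\min_m\lambda_m\to\infty$, and $\max_m\lambda_m\le A\lambda$. Unless stated otherwise, constants $c,C>0$ and implied constants depend only on $M$ and $A$. Logarithms are natural.

## Results

### The repertoire at every sparsity

**Theorem 1.** For $1\le K\le L/2$,
$$
\frac{e^{-CN(K/L)^{1/(M+1)}}}{K+1}\binom{K+N}{N}\ \le\ \mathcal N_K\ \le\ M^N\binom{K+N}{N}.
$$
In particular, $\mathcal N_K=(K/N)^Ne^{O(N)}$ for $N\le K\le L/2$.

Each synapse therefore contributes $\log(K/N)+O(1)$ to the logarithm of the repertoire. The number of modules enters only through the bounded term, which we examine next.

### Two sparse phases

Let $p=\max_m\lambda_m/N$ and $H_2(p)=-p\log p-(1-p)\log(1-p)$.

**Theorem 2.**

(i) If $K=o(\lambda^2)$, then
$$\log\mathcal N_K=\log\binom{K+N}{N}+o(N).$$

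(ii) If $M\ge3$, $K/\lambda^2\to\infty$ and $K=o(\lambda^3)$, then
$$\log\mathcal N_K=N\log\frac{eK}{N}+N\,H_2\big(\max(p,\tfrac12)\big)+o(N).$$
The lower bound remains valid if $K=o(\lambda^3)$ is relaxed to $K=o(L)$.

(iii) If $1\le j\le M-1$ and $K=o(\lambda^{j+1})$, then
$$\log\mathcal N_K\le\log\binom{jK+N}{N}+o(N).$$

The theorem holds along every admissible sequence. It therefore covers $K\approx\rho L$ for $M=2$ and $M=3$, with an error that is a vanishing fraction of $N$ when first $\lambda\to\infty$ and then $\rho\to0$.

**Table 1.** Limit of $(N/eK)\,\mathcal N_K^{1/N}$, assuming $p\le1/2$ in the last two rows.

| Number of fields | Modules | Limit |
|---|---|---|
| $\lambda\ll K\ll\lambda^2$ | $M\ge2$ | $1$ |
| $\lambda^2\ll K\ll\lambda^3$ | $M\ge3$ | $2$ |
| $\lambda^2\ll K\ll\lambda^{j+1}$, $j\ge3$ | $M\ge j+1$ | all limit points in $[2,j]$ |

The two phases differ in how fields are shared among cells. Set $j=1$ in case (i) and $j=2$ in case (ii). Fix realizing weights for each arrangement, and call the $\lceil K^{1/(j+1)}\rceil$ cells of largest weight in each module its *hubs*. Hubs make up a vanishing fraction of the cells.

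**Corollary.** Assume case (i) with $K/N\to\infty$, or case (ii) with $p\le1/2$. Draw a realizable $K$-field arrangement uniformly at random. With probability tending to one:

- all but $o(K)$ fields involve exactly $j$ non-hub cells;
- the empirical distribution of the loads, divided by $jK/N$, is within $o(1)$ of the exponential law of mean one.

In the first phase, fields are distributed among non-hub cells like indistinguishable particles among boxes. In the second, each field is shared by two such cells.

### Two modules at any field density

Define
$$U(v)=\log\big(-\log(1-\exp(-e^v))\big).$$

**Theorem 3.** Let $M=2$, $\lambda_1/N\to a$, $b=1-a$, and $K/L\to\rho\in(0,1/2)$. Then
$$
\frac1N\log\frac{\mathcal N_K}{\lambda_1!\,\lambda_2!}\ \longrightarrow\ \min_{v\in\mathbb R,\ t>0}\Big\{t\rho ab-b(v+ta)-\int_0^aU(v+t\alpha)\,d\alpha\Big\}.\tag{1}
$$

This solves, at exponential order, the problem of labeled Young diagrams with fixed area raised by Yim et al.

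### Robustness of field arrangements

The *margin* of a nonempty proper arrangement is the largest gap between its lowest field drive and its highest non-field drive, over weights in $[0,1]^N$.

**Theorem 4.** For $N\le K\le L/2$ and $0<\gamma\le1$, the number of arrangements with at most $K$ fields and margin at least $\gamma$ is
$$\min(K/N,\,1/\gamma)^N\,e^{O(N)}.$$
Moreover, all but a fraction $e^{-N}$ of the realizable $K$-field arrangements have margin at most $CN/K$.

## Discussion

### Repertoire and robustness

Yim et al. found numerically that grid-driven arrangements of a few fields have wide margins. Theorem 4 shows that this property fails for typical arrangements once fields greatly outnumber grid cells. For $K\ge N$, the repertoire is set by the smaller of two resources: the number of fields per synapse and the number of distinguishable synaptic strengths.

### Summary of mathematical results

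Our upper bounds start from the theorem of Chow (1961) that loads determine an arrangement. Our simplest lower bound adds cells one at a time, as Yajima and Ibaraki (1965) did on the hypercube. That method assigns each field to a single cell and misses the factor $2^N$ of the second phase.

We recover this factor from forests in which each cell is tied to a parent cell. The construction draws on the use of intersections to count regions (Zuev, 1989), and on the link between forests and generic deformations of the braid arrangement (Postnikov and Stanley, 2000). Theorem 3 follows the variational approach to random partitions (Dembo et al., 2000).

For $M\ge3$ we have not determined the exact exponential factor when $K$ is of order $\lambda^2$, or of order $\lambda^3$ and above. Theorem 1 still applies there.

## Appendix 1

### Loads and the insertion of cells

In this Appendix we establish the basic counting tools and prove Theorem 1.

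**Proposition 1** (Chow, 1961). A realizable arrangement is determined by its loads.

*Proof.* The sum of (drive $-\,\theta$) over a set of positions depends only on the loads of that set. The arrangement realized by $(w,\theta)$ is the unique maximizer of this sum. ∎

**Proposition 2.** Fix a threshold, a set $Y$ of positions, and an ordering of the cells. Let $Y_i$ consist of the positions of $Y$ whose last cell is $i$, and put $s_i=|Y_i|$. For any integers $0\le d_i\le s_i$, some weights produce exactly $d_i$ fields in each $Y_i$, with no drive on $Y$ equal to the threshold. One may instead start from any realizable labeling of the positions of $Y$ that use only an initial segment of the cells, and prescribe $d_i$ for the remaining cells.

*Proof.* Choose the weights in order. Before choosing $w_i$, perturb the earlier weights so that the partial drives on $Y_i$ are distinct. A small perturbation preserves all earlier labels. As $w_i$ increases from $-\infty$, the positions of $Y_i$ become fields one at a time. ∎

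Distinct sequences $(d_i)$ give distinct labelings. The number $P(k)$ of sequences with sum $k$ is a coefficient of $\prod_i(1+z+\dots+z^{s_i})$. Products of symmetric unimodal polynomials with nonnegative coefficients are symmetric and unimodal (Stanley, 1989). Hence
$$
P(k)\ge\frac{\#\{d:\ 0\le d_i\le s_i,\ \sum_i d_i\le k\}}{k+1}\qquad\text{for }k\le\tfrac12\sum_is_i.\tag{2}
$$

The next statement lets us reach an exact number of fields.

**Proposition 3.** Delete $z\ge1$ cells, keeping at least half of each module, and let $L'$ positions remain. Let $\mathcal F$ be a family of realizable arrangements on the remaining positions. Suppose that an integer $k\ge0$ satisfies $k\le K-|S|\le L-L'-k$ for every $S\in\mathcal F$. Then
$$\mathcal N_K\ge\frac{|\mathcal F|}{L+1}\,\min\big(k/z,\ (\lambda/2)^{M-1}\big)^z .$$

*Proof.* Reinsert the deleted cells. Their sizes satisfy $s_i\ge(\lambda/2)^{M-1}$ and $\sum_i s_i=L-L'$. Each $S$ has at least $P(K-|S|)\ge P(k)$ extensions with $K$ fields. Apply (2), counting only sequences with all $d_i\le k/z$. ∎

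*Proof of Theorem 1.* The loads sum to $MK$, so Proposition 1 gives
$$\mathcal N_K\le\binom{MK+N}{N}\le M^N\binom{K+N}{N}.$$

For the lower bound, let $Y$ contain all positions. Order the cells in $\lambda$ rounds of one cell per module, followed by the remaining cells. In round $n$ we have $s_i+1\ge(n/2)^{M-1}$, and afterwards $s_i\ge\lambda^{M-1}$. Therefore $\sum_i(s_i+1)^{-1/M}\le C\lambda^{1/M}$.

There are $\binom{K+N}{N}$ nonnegative integer vectors with sum at most $K$. Write the entries of each as $u_i(s_i+1)+d_i$ with $0\le d_i\le s_i$. By (2), there are at most $(K+1)\mathcal N_K$ possible vectors $d$.

The vector $u$ satisfies $\sum_iu_i(s_i+1)\le K$. For any $t>0$, the logarithm of the number of such vectors is at most
$$
tK-\sum_i\log\big(1-e^{-t(s_i+1)}\big)\le tK+C(\lambda/t)^{1/M},
$$
where we used $-\log(1-e^{-y})\le Cy^{-1/M}$. For $t=(\lambda K)^{1/(M+1)}/K$, this is at most $CN(K/L)^{1/(M+1)}$. ∎

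## Appendix 2

### Hubs and upper bounds

In this Appendix we show that sparsity limits the number of non-hub cells in a field. This gives the upper bounds in Theorem 2 and the Corollary.

**Proposition 4.** Let $1\le j\le M-1$ and $K=o(\lambda^{j+1})$. Every field involves at most $j$ non-hub cells. Moreover, a $K$-field arrangement is determined by side information with $e^{o(N)}$ possible values, together with a nonnegative integer vector $\tilde d$ such that:

- $\tilde d$ equals the load on non-hubs and is at most the load on hubs;
- its hub entries sum to $o(K)$;
- its total is at most an integer $K'=(j+o(1))K$.

*Proof.* There are $r=\lceil K^{1/(j+1)}\rceil=o(\lambda)$ hubs per module. Replacing a non-hub by a hub of the same module cannot lower the drive. A field with $j+1$ non-hubs would therefore generate $(r+1)^{j+1}>K$ fields, which is impossible. So the non-hub loads sum to at most $jK$.

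Put $u=\lceil\lambda/r\rceil$. For a hub, let $\tilde d_i$ be the quotient of its load on division by $u$. These quotients sum to at most $MK/u=o(K)$. The side information consists of the hub sets and the remainders, and has at most $u^{Mr}\prod_m\binom{\lambda_m}{r}=e^{o(N)}$ values. Together with $\tilde d$ it determines the loads, and Proposition 1 applies. ∎

*Proof of Theorem 2, except the lower bound in (ii).* Proposition 4 gives
$$\mathcal N_K\le e^{o(N)}\binom{K'+N}{N}=e^{o(N)}\binom{jK+N}{N}.$$
This is (iii). With Theorem 1 it gives (i), and for $j=2$ it gives the upper bound in (ii) when $p\le1/2$.

For $p>1/2$, let $T\le K$ be the sum of $\tilde d$ over the largest module. Count the entries inside and outside that module separately, using $\binom{T+n}{n}\le(e(T+n)/n)^n$:
$$
\frac{\log\mathcal N_K}{N}\le\max_{0\le T\le K}\Big\{p\log\frac{e(T+N)}{pN}+(1-p)\log\frac{e(K'-T+N)}{(1-p)N}\Big\}+o(1).
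$$
Here $K'\sim2K$ and $N=o(K)$. The function $p\log s+(1-p)\log(2-s)$ increases on $(0,1]$, so the right side is $\log(eK/N)+H_2(p)+o(1)$. ∎

*Proof of the Corollary.* Theorem 2 gives $\mathcal N_K=\binom{K'+N}{N}e^{o(N)}$. Fix $\varepsilon>0$. Call a vector with sum at most $K'$ *atypical* if either:

- its sum is below $(1-\varepsilon)K'$; or
- the empirical law of its entries, divided by $K'/N$, is at Kolmogorov distance more than $\varepsilon$ from the exponential law of mean one.

Consider $N$ independent geometric variables on $\{0,1,\dots\}$ with mean $K'/N\to\infty$. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, they form an atypical vector with probability $O(e^{-c(\varepsilon)N})$. With $z=K'/(K'+N)$, each vector of sum at most $K'$ has probability at least
$$(1-z)^Nz^{K'}\ge\Big[(K'+N+1)\binom{K'+N}{N}\Big]^{-1}.$$
So only an exponentially small fraction of arrangements have atypical $\tilde d$.

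Hubs account for $o(N)$ entries of $\tilde d$ and for $o(K)$ of its sum. Since no field has more than $j$ non-hubs, both assertions follow. ∎

## Appendix 3

### Forests and the second phase

In this Appendix we prove the lower bound in Theorem 2(ii). We construct many distinct vertices in weight space and assign a different field arrangement to each.

**Proposition 5.** In a finite collection of affine hyperplanes in $\mathbb R^n$, the vertices can be mapped injectively to regions that contain them in their closures.

*Proof.* Take a generic linear form $f$. At a vertex $v$, choose $n$ independent hyperplanes through $v$. One of their closed orthants has $v$ as its unique minimizer of $f$. Choose a region inside that orthant and adjacent to $v$. This region determines $v$, as the unique minimizer of $f$ on its closure. ∎

**Proposition 6.** Let $M\ge3$, $K/\lambda^2\to\infty$ and $K=o(L)$. Fix $\tau_m\in(0,1]$ with $\sum_m\tau_m=2$. Then
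$$\log\mathcal N_K\ge\sum_m\lambda_m\log\frac{e\tau_mK}{\lambda_m}-o(N).$$

To deduce the lower bound in Theorem 2(ii), pass to a subsequence on which $\lambda_m/N\to p_m$, and write $p=\max_mp_m$. If $p\le1/2$, take $\tau_m=2p_m$. Otherwise take $\tau_m=1$ for the largest module and $\tau_m=p_m/(1-p)$ for the others.

*Proof.* Fix a small $\varepsilon>0$. Constants in $O(\varepsilon)$ depend only on $M,A,\tau$. The proof has six steps.

**(i) Parameters.** The gradient of $\log\sum_{a<b}e^{t_a+t_b}$ ranges over the relative interior of the convex hull of the indicator vectors of pairs. This hull contains $\tau$. We can therefore choose $y_m>0$ with
$$\sum_{b\ne a}y_ay_b\ge(1-\varepsilon)\tau_a\sum_{m<m'}y_my_{m'}\qquad\text{for all }a.$$

Next choose $q>1$ and an integer $W$ such that $Z=\sum_{|\ell|\le W}q^\ell e^{-q^\ell}$ satisfies $(1-1/q)Z\ge1-\varepsilon$. This is possible because $(1-1/q)Z$ approximates $\int_0^\infty e^{-x}dx$. For $|\ell|\le W$ put $\pi_\ell=q^\ell e^{-q^\ell}/Z$, and let $\mu=\sum_\ell\pi_\ell q^\ell$. The entropy $H(\pi)$ satisfies
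$$
H(\pi)+\sum_\ell\pi_\ell\log\frac{(1-1/q)q^\ell}{\mu}=\log\big((1-1/q)Z\big)+\mu-\log\mu\ge1-2\varepsilon.\tag{3}
$$

Let $\nu(s)=\binom{s+M-3}{M-3}$ be the number of ways of writing $s$ as an ordered sum of $M-2$ nonnegative integers. Since $\nu$ is a polynomial, we can choose an integer $R\ge2W$ such that, for $|s_0-R|\le2W$,
$$
\nu(s_0)\ge(1-\varepsilon)\nu(R),\qquad\sum_{s\ge s_0}q^{-s}\nu(s)\le(1+\varepsilon)\frac{q^{-s_0}\nu(R)}{1-1/q}.\tag{4}
$$

Put $h_m=h\lambda_m/(\lambda y_m)$ and
$$\Gamma_{ab}=(1-2\varepsilon)^2\lambda_a\lambda_b\,\mu^2q^{-R}\nu(R)\prod_{m\ne a,b}h_m .$$
These numbers are proportional to $y_ay_b$. Choose the real number $h$ so that
$$\sum_{a<b}\Gamma_{ab}=(1-5\varepsilon)(1-1/q)K.$$
Then $h^{M-2}$ has order $K/\lambda^2$, so $h\to\infty$ and $h=o(\lambda)$.

Finally, let $\delta\in(0,\varepsilon/2)$ be a small constant, specified below. Constants $c_0,C_0$ may depend on all the preceding choices except $\delta$. Constants $c_1,C_1$ may also depend on $\delta$.

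**(ii) Coarse weights.** Divide module $m$ into four kinds of cells:

- *heads*, with $\lfloor h_mq^{-\ell}\rfloor$ at each level $0\le\ell\le2R$;
- *roots*, with $\lfloor\delta\lambda/(2R+1)\rfloor$ at each level $|\ell|\le R$;
- *tails*, with $\lfloor(1-2\varepsilon)\lambda_m\pi_\ell\rfloor$ at each level $|\ell|\le W$;
- *spares*, the remaining cells, which number between $\varepsilon\lambda_m$ and $3\varepsilon\lambda_m$.

The kind of each cell is fixed, as are the levels of heads and roots. The assignment of levels to tails will vary, subject to these counts. We set the spares aside until step (vi).

The *coarse weight* of a root or tail is its level. That of a head is its level plus a large integer $\Omega$. Set $\theta=(M-2)\Omega+R$. For large $\Omega$, the coarse drive is above $\theta$ at positions with more than $M-2$ heads, and below $\theta$ at positions with fewer. Call a position *critical* if its coarse drive equals $\theta$. Thus a critical position has exactly $M-2$ heads and total level $R$.

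We claim that at most $(1-2\varepsilon)K$ positions have coarse drive at least $\theta$. The number of head tuples from the modules other than $a,b$ with total level $s$ is at most
$$q^{-s}\nu(s)\prod_{m\ne a,b}h_m,$$
with asymptotic equality for $0\le s\le2R$. By (4), positions with two tails and $M-2$ heads therefore contribute at most
$$\frac{1+\varepsilon}{1-1/q}\sum_{a<b}\Gamma_{ab}\le(1-4\varepsilon)K.$$
Positions with $M-2$ heads and a root contribute at most $C_0\delta K$, which is below $\varepsilon K$ for small $\delta$. Positions with more heads contribute $O(\lambda h^{M-1})=o(K)$. This proves the claim.

**(iii) Labelings of the core.** The *core* consists of the heads and roots. Let $z_0\le M\delta\lambda+o(\lambda)$ be its size. We add a small *fine weight* $\xi_i$ to each core cell. The label of a critical core position is then the sign of the sum of its fine weights.

Group the core into classes by module, kind and level. Every class takes part in a combination of $M$ classes that is critical:

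- For a head of level $\ell$, take roots of levels $R-\ell$ and $0$, and all other heads at level $0$.
- For a root of level $\ell$, take a root of level $-\ell$, one head of level $R$, and all other heads at level $0$.

Give the $i$th cell of a class of size $n$ the time $(i-1)/n$, and order the core by time. A cell of time $x>0$ is preceded by at least a fraction $x$ of every class.

A root of time $x>0$ is therefore last in at least $c_0\delta x^{M-1}K/N$ critical core positions. A head of time $x>0$ is last in at least $c_0\delta^2x^{M-1}\lambda^2h^{M-3}$, which is larger for large $\lambda$ because $h=o(\lambda)$.

Apply Proposition 2 to the critical core positions with threshold zero. Using $\prod_{i=2}^n\frac{i-1}{n}\ge e^{-n}$, and choosing $\delta$ small enough, we obtain at least
$$
(c_0\delta K/N)^{z_0}e^{-o(N)}\ge(K/N)^{z_0}e^{-\varepsilon N}\tag{5}
$$
distinct labelings. By scaling and perturbation, each can be realized with arbitrarily small fine weights that, together with $1$, are linearly independent over $\mathbb Q$.

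**(iv) Forests.** A *configuration* assigns levels to the tails and chooses, for each tail, a critical position containing it. The other non-head cell of that position is the tail's *parent*. The $M-2$ heads form its *tag*.

Count only parents that are tails. By (4) and the choice of $y$, a tail of level $\ell$ in module $a$ has, for large $\lambda$, at least
$$
\frac{q^\ell}{\mu\lambda_a}\sum_{b\ne a}\Gamma_{ab}\ \ge\ (1-6\varepsilon)\,\frac{(1-1/q)q^\ell}{\mu}\,\frac{\tau_aK}{\lambda_a}
$$
choices. Let $n_a$ be the number of tails in module $a$. Multiply by the multinomial number of level assignments and use (3). The number $T$ of configurations satisfies
$$
\log T\ge\sum_an_a\log\frac{e\tau_aK}{\lambda_a}-O(\varepsilon N).\tag{6}
$$

Fix an integer $n$. For each root, consider the tree of tails that reach it within $n$ parent steps. Call a tail *good* if it belongs to such a tree and the tags in that tree are pairwise disjoint. The parent of a good tail is good or is a root.

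In a uniformly random configuration, the choices are independent given the levels. Each tail has between $c_1K/N$ and $C_1K/N$ choices. It chooses:

- a root as parent with probability at least $c_1$;
- any specified parent with probability at most $C_1/\lambda$;
- a specified parent, with a specified head in its tag, with probability at most $C_1/(\lambda h)$.

A given tail thus fails to reach a root within $n$ steps with probability at most $(1-c_1)^n+C_1n^2/\lambda$.

Suppose it does reach one, but two tags in its tree share a head. The paths to the root from the given tail and from the two offending tails form a tree with $k\le3n$ edges. For each of the boundedly many shapes, there are at most $N^k$ embeddings containing the given tail in its prescribed place. There are at most $C_1h$ choices of the shared head. Each possibility has probability at most $(C_1/\lambda)^kh^{-2}$. The total probability is $O(1/h)$ for fixed $n$, and tends to zero.

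Consequently, for any $\varepsilon'>0$, we can choose $n$ so that for large $\lambda$ at least half of the configurations have at most $\varepsilon'N$ tails that are not good.

Group these configurations by the set $J$ of such tails. There are at most $(C_1K/N)^{|J|}$ possible levels and choices on $J$. Take $\varepsilon'$ small. By the pigeonhole principle, some $J$ with $|J|\le\varepsilon\lambda$ admits at least
$$
T\,e^{-\varepsilon N}(K/N)^{-|J|}\tag{7}
$$
distinct restrictions to the other tails. Fix this $J$ and set its cells aside. Each restriction is a rooted forest of depth at most $n$, with pairwise disjoint tags within each tree.

**(v) Distinct forests give distinct arrangements.** Fix a core labeling and fine weights realizing it as in (iii). Given a forest, determine the tail weights outward from the roots by requiring every chosen position to have drive exactly $\theta$. These equations are triangular. Their solution is thus a vertex of the hyperplanes "drive $=\theta$" in the space of tail weights.

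Since the depth is bounded, we can take $\xi$ small enough that every drive at this vertex lies within $1/2$ of its coarse value. In particular, the vertex determines the tail levels.

We claim that, among positions containing a tail, only the chosen ones have drive $\theta$. Such a position must be critical, so it has two non-head cells $i,i'$. By rational independence, every fine weight must have coefficient zero in its drive.

If $i,i'$ lie in different trees, the fine weight of each root has coefficient $\pm1$, which is impossible. Suppose they lie in one tree, at distance $k\ge1$. The tags on the path between them contain $k(M-2)$ distinct heads, each with coefficient $\pm1$ in $w_i+w_{i'}$. The position has only $M-2$ heads with which to cancel them. Hence $k=1$ and its heads are the tag of that edge, proving the claim.

The vertex therefore determines the forest. Proposition 5 now assigns different arrangements to different forests. These arrangements retain the core labeling, and by (ii) they have at most $(1-2\varepsilon)K$ fields. In total we obtain at least the product of (5) and (7) arrangements.

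**(vi) Completion.** Reinsert the spares and $J$, a total of $z$ cells with $\varepsilon N\le z\le4\varepsilon N$. They account for at least $c\varepsilon L$ positions, and $K=o(L)$. Proposition 3 with $k=\lfloor\varepsilon K\rfloor$ supplies a further factor $(cK/N)^z/(L+1)$ and gives exactly $K$ fields.

Combine this with (5)–(7). The total exponent of $K/N$ is $z_0+\sum_an_a-|J|+z=N$, and $\lambda_a-n_a=O(\varepsilon\lambda)$. Thus
$$\log\mathcal N_K\ge\sum_a\lambda_a\log\frac{e\tau_aK}{\lambda_a}-O(\varepsilon N).$$
Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix 4

### Two modules at fixed density

In this Appendix we prove Theorem 3. Call the cells of the two modules *rows* and *columns*. Place row $i$ at coordinate $w_i$ on a line, and column $i'$ at $\theta-w_{i'}$. A pair is a field exactly when the column lies to the left of the row.

The number of realizable arrangements on $\alpha$ rows and $\beta$ columns is the poly-Bernoulli number $B(\alpha,\beta)$ (Yim et al., 2021). Its generating function (Kaneko, 1997) is
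$$
\sum_{\alpha,\beta\ge0}B(\alpha,\beta)\frac{x^\alpha y^\beta}{\alpha!\,\beta!}=\frac1{e^{-x}+e^{-y}-1}.\tag{8}
$$
For $x,y>0$, the series converges exactly when $\log x<U(\log y)$. Domains of convergence are logarithmically convex, so $U$ is concave. Being analytic and not affine, it is strictly concave.

Differentiation gives $-U'(v)=ye^{-y}/(xe^{-x})$ at $y=e^v$, $x=e^{U(v)}$. Hence $-U'$ increases from $0$ to $\infty$.

We use the following consequence of the asymptotic formula of Khera et al. (2021). If $\alpha,\beta\to\infty$ with $\beta/\alpha\to-U'(v)$, then
$$
\log\frac{B(\alpha,\beta)}{\alpha!\,\beta!}=-\alpha U(v)-\beta v+o(\alpha+\beta).\tag{9}
$$

*Upper bound.* Fix $v$, $t>0$, $\eta>0$ and an integer $n$. Order the rows from left to right and cut them into $n$ groups of sizes $\alpha_k=\lambda_1/n+O(1)$. Assign each column to the group of the first row on its right, or to group $n$ if there is none. Let group $k$ receive $\beta_k$ columns.

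The groups and the arrangements within them determine the whole arrangement. Also,
$$K=\sum_k\beta_k\lambda_1(1-k/n)+O(N^2/n).\tag{10}$$
Therefore
$$\frac{\mathcal N_K}{\lambda_1!\,\lambda_2!}\le\sum_{(\beta_k)}\ \prod_k\frac{B(\alpha_k,\beta_k)}{\alpha_k!\,\beta_k!},$$
where the sum runs over the polynomially many sequences with total $\lambda_2$ that obey (10).

Put $v_k=v+tak/n$. By (8), the $k$th factor is at most a constant times $\exp\{-\alpha_k(U(v_k)-\eta)-\beta_kv_k\}$. By (10),
$$-\frac1N\sum_k\beta_kv_k=t\rho ab-b(v+ta)+O(1/n)+o(1).$$
Let $N\to\infty$, then $n\to\infty$ and $\eta\to0$. The upper limit is at most the bracket in (1), for every $v$ and $t$.

*Lower bound.* For each $t>0$ there is a unique $v=v(t)$, continuous in $t$, such that the increasing convex function
$$f(\alpha)=\frac{U(v)-U(v+t\alpha)}{t}$$
satisfies $f(a)=b$. As $t\to0$, the function $f$ becomes linear and $\int_0^af\to ab/2$.

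As $t\to\infty$, convexity gives $f'(a-\sigma)\le b/\sigma$ for any small $\sigma>0$. Thus $v+t(a-\sigma)$ is bounded above, which forces $f'(a-2\sigma)\to0$. It follows that $\int_0^af\to0$. We may therefore fix $t$ with $\int_0^af=\rho ab$.

Fix a small $\eta>0$ and then a large $n$. Form $n$ blocks of sizes
$$
\alpha_k=\Big\lfloor\frac{(1-\eta)\lambda_1}{n}\Big\rfloor,\qquad\beta_k=\Big\lfloor\frac{(1-\eta)\lambda_2}{b}\Big(f\big(\tfrac{ka}{n}\big)-f\big(\tfrac{(k-1)a}{n}\big)\Big)\Big\rfloor .
$$
Distribute fixed sets of $\sum_k\alpha_k$ rows and $\sum_k\beta_k$ columns among the blocks in all possible ways. Choose any realizable arrangement in each block, and place the blocks in successive intervals of the line.

Between consecutive blocks put one additional fixed row and one additional fixed column. The fields formed with these separators reveal the block of every cell. We thus obtain
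$$
\Big(\sum_k\alpha_k\Big)!\,\Big(\sum_k\beta_k\Big)!\ \prod_k\frac{B(\alpha_k,\beta_k)}{\alpha_k!\,\beta_k!}
$$
distinct arrangements, each with $(1-\eta)^2K+O(N^2/n)$ fields.

By (9) and the mean value theorem, $N^{-1}$ times the logarithm of the product over $k$ tends, as $N\to\infty$ and then $n\to\infty$, to
$$-(1-\eta)\int_0^a\big[U(v+t\alpha)+(v+t\alpha)f'(\alpha)\big]\,d\alpha .$$
Integration by parts shows that this is $1-\eta$ times the bracket in (1).

There remain $z\sim\eta N$ cells, accounting for about $(2\eta-\eta^2)L$ positions. For large $n$, Proposition 3 applies with $k=\lfloor\eta\rho L/2\rfloor$. It gives a factor $(cN)^z/(L+1)$, where $c$ now also depends on $\rho$. Replacing the two factorials above by $\lambda_1!\,\lambda_2!$ costs at most $N^{z+2n}$. The net loss is $e^{O(\eta N)}$.

Letting $\eta\to0$ gives the matching lower bound and shows that the minimum in (1) is attained. ∎

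## Appendix 5

### Margins

In this Appendix we prove Theorem 4.

*Upper bound.* Take weights in $[0,1]^N$ with gap at least $\gamma$, and round them down to multiples of $\gamma/(2M)$. Each drive falls by less than $\gamma/2$, so the fields remain the positions of largest drive. For each number of fields, there are therefore at most $(1+2M/\gamma)^N$ arrangements of margin at least $\gamma$.

Together with Theorem 1, this gives the upper bound. It also shows that the fraction of $K$-field arrangements with margin at least $\gamma$ is at most $(CN/(\gamma K))^N$. Since margins never exceed $M$, the last assertion of the theorem follows.

*Lower bound.* Let $Q=\lfloor c\min(K/N,1/\gamma)\rfloor$ with $c$ small. If $Q$ is below a fixed constant, a single one-field arrangement, which has margin at least $1$, suffices. Otherwise put $h=\lceil Q^{1/(M-1)}\rceil\le\lambda/2$. Designate $h$ cells per module as heads and the others as tails.

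Draw independent uniform variables $\xi_i\in\{1,\dots,Q\}$. Give tails weight $\xi_i$ and heads weight $MQ+\xi_i$. Take
$$\theta=(M-1)MQ+\theta_0,\qquad\theta_0=\lfloor M(Q+1)/2\rfloor+\tfrac12 .$$
Every field has at least $M-1$ heads, so there are at most $Nh^{M-1}\le K$ fields. The weights are integers of size at most $(M+1)Q$, so the margin is at least $1/((M+1)Q)\ge\gamma$. It remains to show that this random arrangement has entropy at least $N\log Q-O(N)$.

Order the cells in $h$ rounds, each containing one head and one tail per module, followed by the remaining tails. A cell $i$ in round $n+1$ is last in a family of $n^{M-1}$ positions with exactly $M-1$ heads. This family is a product of $n$ earlier cells from each other module. For the remaining tails the same holds with $n=h$.

Let $Z_i$ record the labels on this family. By the chain rule, the entropy of the arrangement is at least
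$$\sum_iH(Z_i\mid\text{earlier weights}).$$
Given the earlier weights, the values of $\xi_i$ that produce the observed $Z_i$ form an interval. If its size is $g$, the $i$th term equals $\mathbb E\log(Q/g)$.

If $g>2\ell$, one of two blocks of $\ell$ consecutive integers contains none of the $n^{M-1}$ sums of earlier variables in the family. These blocks are determined by $\xi_i$, and only blocks inside $(\theta_0-Q,\theta_0-1)$ need be considered.

A sum of $M-1$ independent uniform variables takes each integer value in this window with probability at least $c/Q$. The expected number of sums in a block is thus at least $cn^{M-1}\ell/Q$.

Sums over disjoint tuples are independent. At most $Cn^{2M-3}$ pairs of distinct tuples overlap. Each tuple in such a pair has a variable that the other lacks, so both sums fall in the block with probability at most $(\ell/Q)^2$. Chebyshev's inequality gives
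$$\Pr(g>2\ell)\le\frac{CQ}{\ell\,n^{M-1}}+\frac Cn .$$
Since $g\le Q$ and $n^{M-1}\le CQ$, it follows that
$$H(Z_i\mid\text{earlier weights})\ge(M-1)\log n-C-\frac{C\log Q}{n}.$$

The $h$ rounds contribute at least $2Mh\log Q-O(h+\log^2Q)$ in total. Each remaining tail contributes at least $\log Q-C$. The entropy is therefore at least $N\log Q-O(N)$, as required. ∎
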